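# Counting Regularized Dominant Sets in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical version of dominant-set clustering, due to Pavan and Pelillo, the clusters at scale $\alpha$ are the supports of the strict local maximizers of $x'(A-\alpha I)x$ on the standard simplex, where $A$ is the weighted adjacency matrix of a similarity graph. At $\alpha=0$ they are cliques, so a planar graph on $n$ vertices has only $O(n)$ of them. We ask how many there can be at a given scale $\alpha>0$, in the worst case over positive edge weights. For forests with $n\ge3$ the maximum is exactly $n-2$. For series-parallel graphs it is $n^{(1/2+o(1))\log_2 n}$, and this rate is reached by adding one vertex to a tree. Planar graphs of treewidth at most three can have $2^{\Omega(\sqrt n)}$ clusters. The last two lower bounds use weights of widely different magnitudes. Regularization, which is meant to remove local solutions, can thus raise their number from linear to superpolynomial.

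## 1. Introduction

Pairwise clustering represents data by an edge-weighted similarity graph. This graph is often sparse, because only neighboring objects are compared. Dominant sets [10] give a notion of cluster in such a graph through the local solutions of a quadratic program on the simplex. To obtain a hierarchy, Pavan and Pelillo [11] subtract a multiple $\alpha$ of the identity from the similarity matrix, a device also used in clique search [1]. They prove that small clusters vanish as $\alpha$ grows, and that eventually only one cluster is left.

Their bounds control the size of the clusters but not their number. For a sparse graph, the number is small at both ends of the range: at $\alpha=0$ every cluster is a clique, and for large $\alpha$ the solution is unique. At the scales in between, a cluster can be a large connected subgraph, and even a tree may have exponentially many of those. Does sparsity still keep the number of clusters small?

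We show that the answer depends sharply on the treewidth. Fix $\alpha>0$ and allow arbitrary positive weights. A forest on $n\ge3$ vertices has at most $n-2$ clusters, and this is attained (Theorem 1). For treewidth two the maximum is $n^{(1/2+o(1))\log_2n}$ (Theorems 2 and 3). For planar graphs of treewidth at most three it is $2^{\Omega(\sqrt n)}$ (Theorem 4). In the last case we do not have a matching upper bound.

For unrestricted matrices, the number of strict local solutions has long been studied. Their supports form an antichain (see [5, 17]), which gives the upper bound $\binom{n}{\lfloor n/2\rfloor}$. Exponential lower bounds come from maximal cliques [9], and Bomze, Schachinger and Ullrich [2] reach about $1.4933^n$. These examples have dense similarity graphs. Arguments that confine solutions to cliques of the so-called convexity graph [13] do not help here, since that graph is complete once $\alpha>0$. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for the classes above. The closest structural result is due to Del Pia and Khajavirad [7], who show that quadratic programming over a box is polynomial on forests and strongly NP-hard at treewidth two. They allow couplings of both signs and study the global optimum. Our couplings are nonnegative, and all competition comes from the simplex constraint.

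The upper bounds combine a discrete nodal domain argument [6, 16] with brambles [14] and least elements of polyhedra [4]. The order $n^{\Theta(\log n)}$, and recursions of the kind that produce it, are familiar from parametric shortest paths [3, 8]. The lower bounds compose zigzag functions, as in [15]. The main difficulty there is to do this exactly, with symmetric nonnegative couplings, while keeping the solutions stable.

## 2. Clusters and their structure

### 2.1. The notion of an $\alpha$-cluster

Let $G=(V,E)$ be a loopless graph on $n$ vertices with positive edge weights, and let $A$ be its weighted adjacency matrix. A prime denotes transposition, $e$ is the all-ones vector, $\sigma(x)$ is the set of nonzero coordinates of $x$, and $M_S$ is the principal submatrix of $M$ on $S$. For $\alpha\ge0$ consider the program

$$\text{maximize } f_\alpha(x)=x'(A-\alpha I)x\quad\text{subject to } x\in\Delta=\{x\ge0:\ e'x=1\}.\tag{1}$$

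**Definition 1.** *An $\alpha$-cluster is the support of a strict local solution of (1).*

Up to a nondegeneracy condition, these are the dominant sets of $A+\alpha(ee'-I)$ [11].

Put $M=A-\alpha I$. A strict local solution $x$ with support $S$ and value $\lambda$ satisfies

$$Mx\le\lambda e,\quad\text{with equality on }S,\tag{2}$$

$$z'Mz<0\quad\text{whenever } z\ne0,\ \sigma(z)\subseteq S,\ e'z=0.\tag{3}$$

Taking $z$ to be a difference of two unit vectors shows that $0$-clusters are cliques. The first assertion of the next lemma is the known antichain property.

**Lemma 1.** *If $x\ne y$ are strict local solutions of (1), then $\sigma(y)\not\subseteq\sigma(x)$ and $f_\alpha(x)>0$.*

*Proof.* If $\sigma(y)\subseteq\sigma(x)$, then $f_\alpha(x+t(y-x))$ decreases strictly on $[0,1]$ by (2) and (3), so $y$ is not a local solution. In particular $\sigma(x)\ne V$, and $\lambda\ge(Ax)_i\ge0$ for $i\notin\sigma(x)$. If $\lambda=0$, then $Mx=0$ and $f_\alpha(x+t(y-x))=t^2f_\alpha(y)$. This cannot have strict local maxima at both $t=0$ and $t=1$. □

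Counting clusters is therefore the same as counting strict local solutions.

To handle perturbations, define a *trap* for a symmetric matrix $M$ to be a closed ball, centered in $\Delta$, such that $x'Mx$ is positive at the center and larger there than at all points of $\Delta$ on the bounding sphere. Every sufficiently small ball around a strict local maximizer of positive value is a trap.

**Lemma 2.** *If $M$ has $N$ disjoint traps, then the quadratic form of every symmetric matrix close enough to $M$ has at least $N$ local maximizers of positive value on $\Delta$. If the principal submatrices of that matrix are nonsingular, these maximizers are strict and have distinct supports.*

*Proof.* Being a trap is an open condition on the matrix, and each trap contains a local maximizer of positive value. In the nonsingular case, (2) determines such a point from its support, so there are finitely many. A non-strict local maximizer would be a limit of others with the same value. □

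### 2.2. Heavy sets

It is useful to allow more general matrices. A symmetric matrix $M$ *fits* $G$ if its off-diagonal entries are nonnegative and vanish outside $E$. Its diagonal is arbitrary.

A nonempty set $T$ is *heavy* if it is connected in $G$ and $\lambda_{\max}(M_T)\ge0$. For $M=A-\alpha I$ this inequality reads $\lambda_{\max}(A_T)\ge\alpha$, the threshold in [11, Theorem 2]. A set $S$ is *light* if it has no heavy subset, that is, if it is empty or $M_S$ is negative definite. Two sets *touch* if they intersect or are joined by an edge. We write $\{u>q\}$ for $\{i:u_i>q_i\}$.

**Lemma 3.** *Let $M$ fit $G$, and let $C$ be a connected component of $\{u>q\}$ on which $Mu\ge Mq$. Then $C$ is heavy.*

*Proof.* Let $z>0$ be the restriction of $u-q$ to $C$. We have $u-q\le0$ at the neighbors of $C$ outside $C$, and dropping their contributions gives $M_Cz\ge0$. Hence $z'M_Cz\ge0$. □

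Given a vector $c>0$, an *equilibrium* of $(M,c)$ is a vector $u\ge0$ such that $Mu\le c$, with equality on $\sigma(u)$, and $M_{\sigma(u)}$ has at most one nonnegative eigenvalue. If (1) has at least two strict local solutions, then by (2), (3) and Lemma 1 each of them gives an equilibrium $u=x/\lambda$ of $(A-\alpha I,e)$.

**Proposition 1.** *Let $M$ fit $G$ and let $u$ be an equilibrium of $(M,c)$.*

*(a) Any two heavy subsets of $\sigma(u)$ touch.*

*(b) If $q\ge0$ and $Mq\le c$, then $\{u>q\}$ is empty or heavy.*

*Proof.* Two heavy sets that do not touch give a block diagonal principal submatrix with two nonnegative eigenvalues. By interlacing, this proves (a). The set in (b) lies in $\sigma(u)$, where $Mu=c\ge Mq$. Its components are heavy by Lemma 3, so by (a) there is at most one. □

Taking $q=0$ shows that clusters are connected whenever there is more than one. Hence one cannot multiply their number by placing independent copies of a graph side by side.

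## 3. An exact bound for forests

**Theorem 1.** *For $\alpha>0$ and $n\ge3$, the maximum number of $\alpha$-clusters in a weighted forest on $n$ vertices is $n-2$.*

*Proof.* Suppose there are $N\ge2$ clusters, and represent them by their equilibria. Extend the forest to a rooted tree by edges of weight zero, and let $T_r$ be the subtree rooted at $r$. We claim that in every family $\mathcal F$ of at least two clusters, some member contains a vertex that belongs to no other member.

Choose $r$ as deep as possible such that $\sigma(u)\cap T_r$ is not light for some $u\in\mathcal F$. The root qualifies, since $u'Mu=e'u>0$. A heavy subset of a member of $\mathcal F$ that meets $T_r$ must contain $r$, for otherwise it would lie in the subtree of a child of $r$.

For distinct $u,v\in\mathcal F$, the sets $P=\{u>v\}$ and $Q=\{v>u\}$ are disjoint, and they are heavy by Lemma 1 and Proposition 1(b). So at most one of them meets $T_r$. The restrictions of the members of $\mathcal F$ to $T_r$ are therefore totally ordered.

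Let $u$ be a largest member in this order, and $v$ a largest among the others. Any vertex of $T_r\cap\sigma(u)\setminus\sigma(v)$ proves the claim, so suppose there is none. Then $T_r$ contains a heavy subset $H$ of both supports, and both $P$ and $Q$ touch $H$ by Proposition 1(a). Since $Q$ misses $T_r$, it contains the parent of $r$. Thus $P$ is connected, touches $H$ and avoids that parent, so $P\subseteq T_r$. As $\sigma(u)\setminus\sigma(v)\subseteq P$, we get $\sigma(u)\subseteq\sigma(v)$, contrary to Lemma 1.

Using the claim, remove clusters one at a time until two remain, say $u$ and $v$. This gives $N-2\le n-|\sigma(u)\cup\sigma(v)|$. The union contains two disjoint heavy sets, each with at least two vertices because $\alpha>0$. Hence $N\le n-2$.

For equality, take a path with all weights $2\alpha$, and put $(3,5,3)/11$ on any three consecutive vertices $S$. Then $Mx$ equals $7\alpha/11$ on $S$ and is at most $6\alpha/11$ elsewhere. The matrix $M_S$ has one positive and two negative eigenvalues, so it is negative definite on the vectors $M$-orthogonal to $x$. This is (3), and so $x$ is a strict local solution. There are $n-2$ choices of $S$. □

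## 4. An upper bound for series-parallel graphs

A *2-tree* is built from an edge by repeatedly adding a vertex adjacent to both ends of an existing edge. The construction can be started from any of its edges or triangles, and its triangles are the bags of a tree decomposition. The *series-parallel* graphs, or graphs of treewidth at most two, are for $n\ge3$ the spanning subgraphs of 2-trees.

**Theorem 2.** *For every $\alpha>0$, a weighted series-parallel graph on $n$ vertices has at most $n^{\frac12\log_2n+O(1)}$ $\alpha$-clusters. The implied constant is absolute.*

Suppose there are $N\ge2$ clusters, and extend $G$ to a 2-tree. Perturb $M=A-\alpha I$ so that it fits this 2-tree, is positive on all its edges, and has nonsingular principal submatrices. Then choose $c$ close to $e$ so that, for all $I,J\subseteq V$,

$$\{z:\ M_{IJ}\,z=c_I\}\ \text{ is empty or has dimension }|J|-|I|.\tag{4}$$

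This only requires $c$ to avoid finitely many proper subspaces.

After a diagonal rescaling, Lemma 2 gives $N$ strict local maximizers of $x'Mx$ on $\{x\ge0:c'x=1\}$, with positive values and distinct supports. It therefore suffices to bound the number of supports of equilibria of $(M,c)$.

### 4.1. States and corners

A *region* $(R,B)$ is a pair of disjoint vertex sets such that all neighbors of $R$ lie in $R\cup B$. We use the following terms for vectors indexed by $R\cup B$.

- A vector $q\ge0$ is *feasible* if $Mq\le c$ on $R$.
- A feasible vector $u$ is a *state* if its *pattern* $\sigma(u)\cap R$ is light and $Mu=c$ on the pattern.
- A vertex $i$ is *tight* in a state $u$ if $u_i=0$ and, in case $i\in R$, also $(Mu)_i=c_i$.
- A *corner* is a state with $|B|$ tight vertices.

Property (4) has the following consequence.

**(D)** *The states with a given pattern in which all vertices of a given set $J$ are tight, if there are any, lie in an affine space of dimension $|B|-|J|$.*

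In particular no state has more than $|B|$ tight vertices, and the number $\kappa$ of corners is finite. The next lemma is a form of the least element property [4].

**Lemma 4.** *If $q$ is feasible and $0\le y\le q_B$, there is a unique state $u(y)$ equal to $y$ on $B$, and $u(y)\le q$. The map $y\mapsto u(y)$ has a convex domain, and its coordinates are nondecreasing and convex.*

*Proof.* Lowering $q_B$ to $y$ preserves feasibility. Among feasible vectors equal to $y$ on $B$, let $u$ have the least coordinate sum, and put $S=\sigma(u)\cap R$. Lowering $u_i$ cannot violate the constraint of another vertex, so $Mu=c$ on $S$. If $S$ were not light, a nonnegative Perron vector $\pi$ of $M_S$, extended by zeros, would satisfy $M\pi\ge0$. Then $u-\varepsilon\pi$ would be feasible for small $\varepsilon>0$. Hence $u$ is a state.

For any state $u$ with $u_B\le q_B$, the set $\{u>q\}$ lies in the pattern of $u$, and Lemma 3 forces it to be empty. This gives $u\le q$, uniqueness and monotonicity. Convexity follows because convex combinations of states are feasible. □

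For $i\in R$, tightness means $u_i=0$ and $\sum_{j\ne i}M_{ij}u_j=c_i$. Both left-hand sides are nondecreasing convex functions of $y$. Monotonicity gives:

**(M)** *A vertex that is tight in two states $u\le v$ is tight in $u(y)$ for all $u_B\le y\le v_B$.*

**Lemma 5.** *(a) There are at most $3^{|B|}\kappa$ pairs $(S,J)$ with $J\subseteq R$ such that some state has pattern $S$ and all of $J$ tight.*

*(b) No three corners with the same tight vertices have collinear values on $B$.*

*Proof.* (a) Consider the feasible vectors supported in $S\cup B$ with $Mu=c$ on $S\cup J$. They form a nonempty polyhedron of states in the nonnegative orthant, so there is an extreme point. We have $|S|+|B|$ unknowns and $|S|+|J|$ equations, so at least $|B|-|J|$ inequalities are active at this point. Each makes a further vertex tight, and the point is a corner. We recover $(S,J)$ from it by saying, for each tight vertex, whether it lies in $S$, in $J$, or in neither.

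(b) A convex function with equal values at three collinear points is constant on the segment they span. That segment would consist of corners, of which there are only finitely many. □

### 4.2. Pieces with two terminals

A *piece* on an edge $ab$ is a region $(R,\{a,b\})$. A piece with $R\neq\emptyset$ splits in one of two ways.

- *Parallel.* If $R$ is disconnected, it is a disjoint union of two nonempty pieces $R_1,R_2$ on $ab$.
- *Series.* If $R$ is connected, it has a vertex $m$ adjacent to $a$ and $b$, and $R\setminus\{m\}$ is a disjoint union of a piece $R_1$ on $am$ and a piece $R_2$ on $mb$.

Fix such a splitting recursively. Give empty pieces *size* $t=1$ and the others size $t=t_1+t_2$. By induction, $|R|+1\le t\le\max(1,2|R|)$.

**Lemma 6.** *A piece of size $t$ has at most $\rho(t)=t^{6+\frac12\log_2t}$ corners.*

*Proof.* An empty piece has one corner. Otherwise let the two parts have $\kappa_1$ and $\kappa_2$ corners, and assume $t_1\ge t_2$. A state of the piece restricts to a state of each part.

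*Parallel case.* If both tight vertices of a corner lie in $R_k\cup\{a,b\}$, it restricts to a corner of part $k$, which determines it. Any other corner has tight vertices $i\in R_1$ and $j\in R_2$. By Lemma 5(a), there are at most $9\kappa_2$ choices for $j$ together with the pattern in $R_2$. By (D), each choice confines $(u_a,u_b)$ to a line. Lemma 5(b) then allows at most two corners for each $i$. Thus

$$\kappa\le\kappa_1+\kappa_2+18t_1\kappa_2.\tag{5}$$

*Series case.* Put $U_1=R_1\cup\{a\}$ and $U_2=R_2\cup\{b\}$. For fixed $u_m$, the contribution of $U_1$ to $(Mu)_m$ is strictly increasing in $u_a$, by Lemma 4 and $M_{ma}>0$. The same holds for $U_2$ and $u_b$. Hence:

$(*)$ Among states with $(Mu)_m=c_m$ and a given $u_m$, each of $u_a,u_b$ determines the other.

Suppose both tight vertices of a corner lie in $U_k$. Then $u_m>0$, as part $k$ cannot have three tight vertices. By $(*)$, the corner is determined by its restriction to that part. This accounts for at most $\kappa_1+\kappa_2$ corners.

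The remaining tight pairs consist of some $i\in U_1\cup\{m\}$ and some $j\in U_2\cup\{m\}$. There are at most $4t_1t_2$ of them. We show that each belongs to at most one corner with $u_m=0$ and at most one with $u_m>0$.

Let $u_m=0$, and by symmetry let $i\ne m$. Then $i$ and $m$ are tight in part 1. Two possible values of $u_a$ would give a segment of corners of that part by (M), so $u_a$ is determined. So is $u_b$, by the same argument if $j\ne m$ and by $(*)$ if $j=m$.

Now let $u\ne v$ be corners with tight pair $\{i,j\}$ and $u_m\ge v_m>0$. If $u_m=v_m$, then $(*)$ gives $u_a\ne v_a$ and $u_b\ne v_b$. By (M), applied in each part, $i$ and $j$ are tight on a two-dimensional rectangle of boundary values of the region $(R_1\cup R_2,\{a,m,b\})$. This contradicts (D).

If instead $u_m>v_m$, then $u_a\le v_a$. Otherwise $i$ would be tight on a two-dimensional rectangle in part 1, again contradicting (D). Likewise $u_b\le v_b$. Lemma 4, applied to the whole piece, now gives the contradiction $u_m\le v_m$. Thus

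$$\kappa\le\kappa_1+\kappa_2+8t_1t_2.\tag{6}$$

*The recurrence.* In both cases, induction gives $\kappa\le\rho(t_1)+19t\,\rho(t_2)$. The function $\rho(t)/t$ is nondecreasing for $t\ge1$, and $\rho(t)=2^{11/2}\,t\,\rho(t/2)$. Since $t_2\le t/2$ and $38<2^{11/2}$,

$$\kappa\le\frac{t_1}{t}\rho(t)+38\,t_2\,\rho(t/2)\le\frac{t_1+t_2}{t}\rho(t)=\rho(t).\qquad\square$$

*Proof of Theorem 2.* If connected sets touch pairwise, every tree decomposition has a bag meeting all of them [14]. By Proposition 1(a), each equilibrium is therefore a state of $(V\setminus B,B)$ for one of the $n-2$ triangles $B$. By Lemma 5(a), a triangle accounts for at most $2^3\cdot3^3\kappa$ supports, where $\kappa$ is the number of corners of this region.

The set $V\setminus B$ splits into three pieces, one on each edge of $B$. Each has at most $\Pi=9\rho(2n)$ patterns. Take two of these pieces, with common terminal $b$. The states of a piece with a given pattern form a convex set, so their values $u_b$ form an interval. For fixed $u_b$, the patterns of a piece form a chain by Lemma 4. Hence every point lies in at most $n$ intervals of that piece.

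When two intervals intersect, one contains a nonempty initial segment of the other. The intervals containing such a segment of a given interval have a common point. It follows that at most $2n\Pi$ pairs of patterns of the two pieces occur together.

A corner of $(V\setminus B,B)$ has three tight vertices, which can be chosen in at most $n^3$ ways. Two of them lie in the union of $B$ and two of the pieces. Once the patterns of these two pieces are fixed, (D) confines $u_B$ to a line, and Lemma 5(b) leaves at most two corners. So $\kappa\le4n^4\Pi$, and

$$N=O(n^5\Pi)=n^{\frac12\log_2n+O(1)}.\qquad\square$$

An outerplanar graph extends to a 2-tree in which each edge lies in at most two triangles. Only (6) is then needed, a piece has at most $4t^2$ corners, and the same proof gives $N=O(n^7)$.

## 5. A family of networks with many solutions

We build the examples in a more flexible model and then convert them to similarity graphs.

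### 5.1. Passes and scaffolds

A *network* is a graph with real edge weights $w_{ij}$ and a convex piecewise linear function $\phi_i:\mathbb R\to\mathbb R$ at each node. Its energy, defined for all real vectors $u$, is

$$\mathcal E(u)=\sum_i\int_0^{u_i}\phi_i+\sum_{\text{edges }ij}w_{ij}u_iu_j.$$

A node is *linear* if $\phi_i$ is affine. A *pass* is a critical point of $\mathcal E$ at which no $u_i$ is a breakpoint of $\phi_i$, and at which the Hessian is nonsingular with exactly one positive eigenvalue. There are finitely many passes. Neither of the following operations reduces their number.

*Adding a weak edge.* Join two nonadjacent nodes by an edge of sufficiently small positive weight. Passes persist because they are nondegenerate.

*Inserting a star.* Take an edge or a triangle with positive weights, and choose $\beta_i>0$ on its nodes with $\beta_i\beta_j=w_{ij}$. Add a variable $u_p$ and subtract $\frac12(u_p-\sum_i\beta_iu_i)^2$ from the energy. This is the classical series or star–triangle transformation. It replaces the edge or triangle by a star with linear center $p$ and weights $\beta_i$, and it lowers the slopes of $\phi_i$ by $\beta_i^2$.

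**Definition 2.** *A scaffold is a network with a distinguished linear node $s$, the apex, and a vector $\psi\ge0$ on the other nodes, such that:*

1. *the network without $s$ is connected and has positive weights;*
2. *$\psi$ is supported on linear nodes, and $\gamma=H\psi$ is nonnegative and nonzero, where $H$ is the Hessian of the network without $s$;*
3. *every neighbor of $s$ is a port, meaning a node $v$ with $\gamma_v>0$.*

The edges at $s$ may have either sign. Since $\psi$ is supported on linear nodes, $\gamma$ does not depend on where $H$ is evaluated. Writing $t$ for the variable at $s$ and $u$ for the others, we have

$$\mathcal E(u,t)=\mathcal E_0(u)+t\,\omega'u+q(t),\qquad \mathcal E_0(u+\tau\psi)=\mathcal E_0(u)+\tau\,\gamma'u+r(\tau),\tag{7}$$

where $\omega$ is supported on the ports, and $q,r$ are polynomials of degree at most two.

The *expanded graph* of a scaffold is obtained by joining $s$ to all ports, and attaching to each node one pendant vertex for each of its breakpoints.

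**Proposition 2.** *Suppose a scaffold has $N$ passes, and its expanded graph is a minor of $G$ with all branch sets of size at least two. Then for every $\alpha>0$ there are edge weights in $(0,2\alpha]$ for which $G$ has at least $N$ $\alpha$-clusters.*

For instance, $G$ may be the expanded graph with one more pendant vertex at every vertex.

*Proof. Step 1: positive weights.* Substitute $u+Lt\psi$ for $u$, with $L$ large. This preserves the number of passes, and by (7) it changes $\omega$ to $\omega+L\gamma$. All weights are now positive, and $s$ is joined to all ports. In the rest of this proof, $u$ includes the apex variable.

*Step 2: removing the breakpoints.* Write

$$\phi_i(u_i)=d_iu_i-c_i+\sum_k\beta_k^2\,(u_i-\tau_k)_+,\qquad\beta_k>0,$$

with $k$ running over the pendant vertices attached to $i$ in the expanded graph. Define a matrix $M$ fitting that graph by $M_{ii}=d_i$, $M_{ij}=w_{ij}$, $M_{ik}=\beta_k$ and $M_{kk}=-1$. Put $c_k=\beta_k\tau_k$.

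Extend a pass by $u_k=\beta_k(u_i-\tau_k)_+$. Let $S$ consist of the original nodes and the pendant vertices with $u_k>0$. Then $Mu=c$ on $S$, while $u=0$ and $Mu<c$ off $S$. Eliminating the negative definite pendant block from $M_S$ gives the Hessian at the pass. So $M_S$ is nonsingular with exactly one positive eigenvalue.

*Step 3: passing to the simplex.* Let $M_0$ be the block of $M$ on the original nodes, which is irreducible. Extend $\psi$ by zero at $s$. It satisfies $\psi'M_0\psi=\psi'\gamma\ge0$ and is not a Perron vector, so $\lambda_{\max}(M_0)>0$. The positive Perron vector $\xi$ of $M_0$, extended by zeros, therefore has $M\xi>0$ at every vertex.

Add the same large multiple of $(\xi,M\xi)$ to all the pairs $(u,c)$. The relations of Step 2 are kept, and now $c>0$ and $u>0$ on $S$. Since $u'Mu=c'u>0$, the matrix $M_S$ is negative definite on the $M_S$-orthogonal complement of $u_S$, which is $c_S^\perp$. Together with the strict inequalities off $S$, this makes $u/c'u$ a strict local maximizer, of positive value, on $\{x\ge0:c'x=1\}$. Different passes give different maximizers, because $Mu=c$ at the original nodes fixes the scale of $u$. After a diagonal rescaling we may assume $c=e$.

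*Step 4: a constant diagonal.* Let $\hat A$ be the block diagonal matrix on $V(G)$ whose block on the $i$th branch set is the adjacency matrix of that set divided by its spectral radius. Let $\hat A$ vanish elsewhere. Let $P$ have as its $i$th column the Perron vector of the $i$th block, with sum one.

Choose a symmetric matrix $C$, supported on the edges of $G$ and nonnegative outside the blocks, with $P'CP=M$. A multiple of each block of $\hat A$ supplies the diagonal entry, and one edge between two branch sets supplies each off-diagonal entry. For large $K$ the matrix $A=K\hat A+C$ is nonnegative, and

$$y'(A-KI)y=y'Cy-K\,y'(I-\hat A)y.$$

The penalty $y'(I-\hat A)y$ is nonnegative. On the simplex it vanishes exactly on $P\Delta$, and at $y=Px$ the first term equals $x'Mx$.

Take small disjoint balls around the images $Px$ of the $N$ maximizers. On each bounding sphere, the points of the simplex with $y'Cy\ge x'Mx$ form a compact set that misses $P\Delta$. The penalty is bounded away from zero there, so the balls are traps for large $K$.

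Finally, give the unused edges of $G$ small positive weights. Replace $KI$ by a nearby $\tilde\alpha I$, where $\tilde\alpha$ is not an eigenvalue of any principal submatrix of $A$. Lemma 2 gives $N$ clusters at scale $\tilde\alpha$, and we multiply $A$ by $\alpha/\tilde\alpha$. The entries of $A$ were at most $K+O(1)$, so the final weights are at most $2\alpha$. □

### 5.2. Multiplying the passes

We would like to replace the apex variable by a zigzag function of itself, so that every pass is met several times. Positive couplings transmit only convex increasing functions. By (7), however, adding one function to the inputs of all ports, in the proportions $\gamma$, amounts to a change of variables and a term in $t$ alone. This lets us make each input convex and increasing.

**Lemma 7.** *Take a scaffold with $N$ passes and an integer $m\ge2$. Delete the edges at $s$. For each port $v$ add a node $v^+$ adjacent to $v$ and $s$, and add two nodes $z_+,z_-$ adjacent only to $s$. One can choose the new weights, positive at the nodes $v^+$, a new affine $\phi_s$, and functions with at most $2m$ breakpoints at the new nodes, so that the resulting network has at least $mN$ passes.*

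*Proof.* Let $I_k=[2k,2k+1]$ for $1\le k\le m$. Call a continuous piecewise linear function *admissible* if its breakpoints are among the ends of these intervals. A dot denotes differentiation.

Let $\zeta$ be admissible and map each $I_k$ onto one fixed interval whose interior contains the apex values of all passes. Choose an admissible $\eta$ whose initial slope and slope increments are so large that, for every port $v$,

$$g_v=\omega_v\zeta+\gamma_v\eta$$

is convex with positive slopes. By (7),

$$\mathcal E^*(u,t):=\mathcal E\big(u+\eta(t)\psi,\ \zeta(t)\big)=\mathcal E_0(u)+\sum_vg_v(t)u_v+\theta(t),$$

where $\theta$ is quadratic on each $I_k$. For $t$ in the interior of $I_k$, this substitution is affine and invertible, and it fixes the variables of the nonlinear nodes. So $\mathcal E^*$ has $mN$ critical points near which it is quadratic, with nonsingular Hessian having one positive eigenvalue.

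It remains to imitate $\mathcal E^*$ by a network. Let $K>0$. Give $v^+$ the convex function $-Kg_v^{-1}$, an edge of weight $1$ to $v$, and an edge of weight $K$ to $s$. The critical point equation at $v^+$ then sets its variable to $g_v(t+u_v/K)$.

Choose an admissible function equal to $\dot\theta-K\sum_vg_v$ inside each $I_k$, and write it as $p_1-p_2$ with $p_1,p_2$ convex and admissible. For large $D$, the functions

$$g_+(t)=p_1(t)+Dt,\qquad g_-(t)=p_2(-t)+Dt$$

are convex with positive slopes. Give $z_\pm$ the function $-g_\pm^{-1}$ and an edge of weight $\pm1$ to $s$, and set $\phi_s(t)=-2Dt$. The equation at $z_\pm$ sets its variable to $g_\pm(\pm t)$. These two nodes and $\phi_s$ thus contribute $p_1-p_2$ to the equation at $s$.

Eliminate the new nodes, whose Hessian block is diagonal and negative. When $t$ and all $t+u_v/K$ lie in the interior of one $I_k$, the port $v$ receives the term $g_v(t)+\dot g_vu_v/K$, and the equation at $s$ becomes $\sum_v\dot g_vu_v+\dot\theta(t)=0$. What remains is exactly the gradient of

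$$\mathcal E^*(u,t)+\frac1{2K}\sum_v\dot g_v\,u_v^2.$$

Neither $\mathcal E^*$ nor $g_v$ depends on $K$. For large $K$ the $mN$ critical points therefore persist, with the same inertia. By the Schur complement formula they are passes of the new network. □

## 6. Lower bounds

To repeat Lemma 7, we must turn the new neighbors of the apex into ports. The first way of doing so keeps the rest of the network a tree, but doubles the number of ports.

### 6.1. A tree and one more vertex

**Theorem 3.** *For every $\alpha>0$ and all large $n$, there is a weighted graph on $n$ vertices that becomes a tree when one vertex is deleted and has at least*

$$n^{\frac12\log_2n-\log_2\log_2n-O(1)}$$

*$\alpha$-clusters. Hence the maximum over weighted series-parallel graphs is $n^{(1/2+o(1))\log_2n}$.*

*Proof.* We maintain a scaffold in which the network without $s$ is a tree and $\psi$ vanishes at all ports. Start with three nodes $h,v,s$ and energy $u_hu_v-t^2/2$, with $\psi_h=1$ and $\psi_v=0$. There is one pass, and $v$ is the only port.

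In each round, apply Lemma 7 and extend $\psi$ by zeros. Each old port $v$ has a neighbor $h$ with $\psi_h>0$, because $\gamma_v>0=\psi_v$. Add a weak edge $hv^+$, which makes $v^+$ a port. Then replace the triangle $h,v,v^+$ by a star with center $p$, and put $\psi_p=\beta_h\psi_h$. The linear form whose square is subtracted vanishes at $\psi$. So this replacement leaves $\gamma$ unchanged, with $\gamma_p=0$.

Finally, join $z_+$ and $z_-$ by weak edges to a node where $\psi>0$. We again have a scaffold of the required kind, and the number of ports has gone from $T$ to $2T+2$.

Before round $k=0,\dots,L-1$ we thus have $T+2=3\cdot2^k$. Use $m=2^{L-k}$ in that round. It adds at most $(2m+2)(T+2)\le9\cdot2^L$ nodes and breakpoints. After $L$ rounds there are at least $2^{L(L+1)/2}$ passes.

Attach a pendant vertex to each vertex of the expanded graph. The result has at most $6+18L2^L$ vertices and is a forest after deletion of $s$. Take the largest $L$ for which this bound is at most $n$, so that $L=\log_2n-\log_2\log_2n-O(1)$. Add vertices and edges to make the forest a tree on $n-1$ vertices, and apply Proposition 2.

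A tree with one added vertex has treewidth at most two, so the last assertion follows from Theorem 2. □

### 6.2. Planar graphs of treewidth three

With slightly more room, old ports can be retired, and the number of ports grows only linearly.

A *ladder* consists of a sequence of two-vertex layers, with consecutive layers completely joined and one further edge inside the last layer. Unions of two consecutive layers form a tree decomposition, so its treewidth is at most three. It is also planar. Put layer $j$ at the points $\pm j$ of the horizontal or vertical axis, according to the parity of $j$. Join consecutive layers by segments, and draw the last edge outside.

**Theorem 4.** *For every $\alpha>0$ and all large $n$, there is a weighted planar graph on $n$ vertices, of treewidth at most three, with $2^{\Omega(\sqrt n)}$ $\alpha$-clusters.*

*Proof.* We maintain a network with two nonadjacent linear nodes $h,s$, in which $\phi_h$ has positive slope and all edges not at $s$ are positive. Call the components of the network without $h$ and $s$ *strands*. Each strand has exactly one edge to $h$, from a node $p$, and exactly one edge to $s$, from a node $y$. We allow $p=y$. Start with no strands and energy $(u_h^2-t^2)/2$, which has one pass.

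A round has three steps.

1. In each strand, subdivide $hp$ by inserting a star with center $p^*$ and $\beta_h=\varepsilon$. Take $\varepsilon$ so small that the slope of $\phi_h$ stays positive. If $y\ne p$, add a weak edge $p^*y$. Put $\psi_h=1$ and $\psi_{p^*}=\varepsilon$ for each strand, and $\psi=0$ elsewhere. Then $\gamma_{p^*}=\varepsilon-\varepsilon=0$, and we have a scaffold whose ports are $h$ and the nodes $p,y$ of the strands.

2. Apply Lemma 7 with $m=2$.

3. In each strand with $p\ne y$, add a weak edge $p^+y^+$ and replace the triangle $s,p^+,y^+$ by a star with center $y^*$. If $p=y$, put $y^*=p^+$. Join $z_+$ and $z_-$ to $h$ by weak edges.

The invariant is restored. Each old strand now has ends $p^*,y^*$, and there are three new one-node strands $h^+,z_+,z_-$.

Each strand gains a bounded number of nodes and breakpoints per round. Perform $L$ rounds and then Step 1 once more. We obtain a scaffold with at least $2^L$ passes, whose expanded graph has $O(L^2)$ vertices.

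Consider one strand together with $h$ and $s$ in the expanded graph, ignoring the pendant vertices for breakpoints. Its successive sets $\{p,y\}$, followed by the final pair $\{p^*,s\}$, form the layers of a ladder with one vertex of the first layer missing. Some of its edges are subdivided by the nodes $p^+,y^+$, and the edge inside the last layer is the path $p^*,h,s$. This graph is therefore planar and has treewidth at most three.

The expanded graph is obtained by gluing these graphs along their common edge $hs$ and attaching pendant vertices. Both operations preserve planarity and the treewidth bound. Take $L=\Theta(\sqrt n)$, attach a pendant vertex to every vertex, pad with further pendant vertices, and apply Proposition 2. □

### 6.3. An example: The pixel grid

The simplest similarity graph for image segmentation joins each pixel to its four neighbors. At $\alpha=0$ its clusters have at most two pixels.

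**Corollary 1.** *For every $\alpha>0$ and all large $k$, the $k\times k$ grid has positive edge weights with $2^{\Omega(\sqrt k)}$ $\alpha$-clusters.*

*Proof.* Every planar graph on $n$ vertices is a minor of a square grid of side $O(n)$ [12]. Apply this to the graph built in Theorem 4, with $n=\Theta(k)$. The expanded graph of its scaffold is then a minor of the grid with branch sets of size at least two, so Proposition 2 applies. □

## 7. Conclusions

We have studied how many clusters the regularized dominant-set program can have on a sparse similarity graph. The worst case is linear for forests, polynomial for outerplanar graphs, and $n^{(1/2+o(1))\log_2n}$ for series-parallel graphs. For planar graphs of treewidth at most three it is at least stretched exponential. Every one of these graphs has $O(n)$ clusters at $\alpha=0$, so the superpolynomial counts are caused by the regularization itself.

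Two questions remain open. We have not determined the true order for planar graphs or for treewidth three, which lies between $2^{\Omega(\sqrt n)}$ and $2^n$. Moreover, the weights in Theorems 3 and 4 are tuned to the given scale and span many orders of magnitude. They respect the normalization $a_{ij}\le1$ of [11] when $\alpha\le1/2$, but we do not know whether unweighted planar graphs can have superpolynomially many clusters.

## References

[1] I. M. Bomze, M. Budinich, M. Pelillo, and C. Rossi. Annealed replication: A new heuristic for the maximum clique problem. *Discrete Appl. Math.*, 121:27–49, 2002.

[2] I. M. Bomze, W. Schachinger, and R. Ullrich. The complexity of simple models: A study of worst and typical hard cases for the standard quadratic optimization problem. *Math. Oper. Res.*, 43(2):651–674, 2018.

[3] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

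[4] R. W. Cottle and A. F. Veinott, Jr. Polyhedral sets having a least element. *Math. Programming*, 3:238–249, 1972.

[5] C. Curto and K. Morrison. Pattern completion in symmetric threshold-linear networks. *Neural Computation*, 28(12):2825–2852, 2016.

[6] E. B. Davies, G. M. L. Gladwell, J. Leydold, and P. F. Stadler. Discrete nodal domain theorems. *Linear Algebra Appl.*, 336:51–60, 2001.

[7] A. Del Pia and A. Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

[8] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[9] J. W. Moon and L. Moser. On cliques in graphs. *Israel J. Math.*, 3:23–28, 1965.

[10] M. Pavan and M. Pelillo. A new graph-theoretic approach to clustering and segmentation. In *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, volume 1, pages 145–152, 2003.

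[11] M. Pavan and M. Pelillo. Dominant sets and hierarchical clustering. In *Proc. IEEE Int. Conf. Computer Vision*, 2003.

[12] N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory Ser. B*, 62:323–348, 1994.

[13] A. Scozzari and F. Tardella. A clique algorithm for standard quadratic programming. *Discrete Appl. Math.*, 156:2439–2448, 2008.

[14] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 58:22–33, 1993.

[15] M. Telgarsky. Benefits of depth in neural networks. In *Proc. Conf. on Learning Theory*, 2016.

[16] H. van der Holst. A short proof of the planarity characterization of Colin de Verdière. *J. Combin. Theory Ser. B*, 65:269–272, 1995.

[17] G. T. Vickers and C. Cannings. Patterns of ESS's I. *J. Theor. Biol.*, 132:387–408, 1988.
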